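# A Short Proof of the Error Bound for Sketched Column-based Matrix Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short, self-contained proof is given of the spectral error bound for fast Sketched Column-based Matrix Approximation (fSCMA). The reconstruction error is split into two orthogonal parts, and one projection inequality controls both. The resulting bound has two terms instead of four, has smaller constants, and needs no incoherence assumption on the target matrix. Two subscripts in the original statement disagree with the original proof. They are corrected here, and counterexamples show why.**

## I. Introduction

Chae, Bac, Saleem, Mallikarjun Sharada and Mitra [1] introduced fSCMA to approximate a matrix from a few of its columns when its row-space is approximately known. Their main theorem bounds the spectral norm of the reconstruction error. Its proof, the only one we know of, compares the output with a projection onto the *unsketched* columns. That comparison requires a column-sampling theorem from [2] and the block-projector analysis of [3]. The matrix Chernoff inequality [4] then controls the side information.

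Herein, we avoid the intermediate projection. The column-space error and the row-space error are both bounded by residuals of oblique projections, so one estimate applies to both. It then remains to bound one singular value and the norm of the sketching matrix. Table I compares the two proofs.

The tools come from earlier work. The closest is that of Boutsidis, Drineas and Magdon-Ismail [5]: our Lemma 1 occurs in the proof of their Lemma 3.1, and they also split errors orthogonally. The same estimate underlies discrete empirical interpolation [6] and the CUR analyses in [7], [8]. Chiu and Demanet [9] combine related estimates with uniform sampling of an incoherent basis. Our Lemma 2 is a known case of the matrix Chernoff inequality. We prove it by the method of Ahlswede and Winter [10] and Hoeffding's convexity argument [11], [12]. A direct second-derivative estimate, of a kind familiar from [13], replaces the Golden–Thompson inequality.

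This paper makes two contributions.

- The bound of [1] is proved in a stronger form, using only textbook linear algebra, calculus and probability.
- The two discrepancies between the statement and the proof in [1] are resolved.

| Step | Proof in [1] | This paper |
|---|---|---|
| Error decomposition | Repeated triangle inequalities | One orthogonal split |
| Unsketched columns | Sampling theorem of [2] | Not needed |
| Sketched columns | Block projectors, four propositions of [3] | Lemma 1 |
| Row-space fit | Separate expansion | Lemma 1 again |
| Sampled side information | Matrix Chernoff inequality, cited | Lemma 2, proved |
| Size of the sketch | Norm preservation for $m-l$ vectors | Markov's inequality |

TABLE I. INGREDIENTS OF THE TWO PROOFS

## II. Problem formulation

### A. Signal model

The target is a nonzero matrix

$$\mathbf M=\mathbf Q\mathbf S+\mathbf E\in\mathbb R^{n\times m},$$

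where $\mathbf S\in\mathbb R^{l\times m}$ is known and has rank $l$, while $\mathbf Q$ and $\mathbf E$ are unknown. Let $\mathcal C$ be a uniformly random $d$-element subset of $[m]$. Let $\mathbf\Psi\in\{0,1\}^{m\times d}$ consist of the columns of the identity indexed by $\mathcal C$. The observation is $\mathbf A=\mathbf M\mathbf\Psi$. A sketching matrix $\mathbf R\in\mathbb R^{d\times p}$ is drawn independently of $\mathcal C$. As in [1], we take $l\le p\le d$.

### B. Notation and Key Definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_j$ for the $j$-th largest singular value, and $\dagger$ for the pseudo-inverse. The columns of $\mathbf V_1,\mathbf V_S\in\mathbb R^{m\times l}$ are the leading $l$ right singular vectors of $\mathbf M$ and $\mathbf S$, respectively. A quotient with zero denominator is read as $+\infty$.

**Definition 1** (Johnson–Lindenstrauss transform, as in [1]). *The matrix $\mathbf R$ is a JLT with constant $C>0$ if, for every unit row vector $\mathbf x$ and every $\epsilon>0$,*

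$$\mathbb P\left[\,\big|\|\mathbf x\mathbf R\|^2-1\big|>\epsilon\,\right]\le e^{-C\epsilon^2p}.\tag{1}$$

Our proof uses only the following consequence of (1) for the rows $\mathbf r_i$ of $\mathbf R$:

$$\mathbb P\left[\|\mathbf r_i\|^2>1+t\right]\le e^{-Cpt}\qquad\text{for all }t\ge1.\tag{2}$$

The weaker condition is useful because Gaussian sketches, which [1] counts as JLTs, violate (1) for large $\epsilon$. With entries of variance $1/p$, they satisfy (2) with $C=1/7$.

**Definition 2** (Incoherence). *Let $\mathbf U$ and $\mathbf V$ hold the leading $l$ left and right singular vectors of $\mathbf X\in\mathbb R^{n\times m}$. The incoherence $\mu(\mathbf X)$ is the least number for which the squared row norms of $\mathbf U$ and $\mathbf V$ are at most $\mu(\mathbf X)l/n$ and $\mu(\mathbf X)l/m$, respectively.*

Put $\mu=\mu(\mathbf M)$ and $\mu_s=\mu(\mathbf S)$. Both are at least $1$.

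## III. Fast Sketched Column-based Matrix Approximation

The algorithm of [1] (i) forms the sketch $\tilde{\mathbf A}=\mathbf A\mathbf R$, (ii) computes $\mathbf V_S$, and (iii) fits the core matrix $\mathbf Z=\tilde{\mathbf A}^\dagger\mathbf A(\mathbf V_S^{\mathsf T}\mathbf\Psi)^\dagger$. Let $\mathbf P=\tilde{\mathbf A}\tilde{\mathbf A}^\dagger$ be the orthogonal projector onto the range of the sketch. The output is

$$\hat{\mathbf M}=\tilde{\mathbf A}\mathbf Z\mathbf V_S^{\mathsf T}=\mathbf P\mathbf M\mathbf\Psi(\mathbf V_S^{\mathsf T}\mathbf\Psi)^\dagger\mathbf V_S^{\mathsf T}.\tag{3}$$

## IV. Main theorem and analysis

### A. Main result

**Theorem 1.** *Let $\mathbf R$ be a JLT, or any random matrix satisfying (2). If $d\ge32\mu_sl\ln l$, then with probability at least $1-(1+C^{-3})l^{-3}$,*

$$\|\mathbf M-\hat{\mathbf M}\|^2\le\frac{3d\,\sigma_{l+1}^2(\mathbf M)}{\sigma_l^2(\mathbf V_1^{\mathsf T}\mathbf\Psi\mathbf R)}+\frac{2m}{d}\,\|\mathbf E-\mathbf E\mathbf V_S\mathbf V_S^{\mathsf T}\|^2.\tag{4}$$

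*On the same event, for every $\epsilon>0$,*

$$\begin{aligned}\frac{\|\mathbf M-\hat{\mathbf M}\|^2}{\|\mathbf M\|^2}\le{}&4\frac{\sigma_{l+1}^2(\mathbf M)}{\sigma_1^2(\mathbf M)}\left(5+\frac{6n}{d}\right)+8(1+\epsilon)(m-l)\gamma\\&+\frac{8\|\mathbf E\|^2}{\sigma_1^2(\mathbf M)}\left(2+\frac{2m}{d}\right)+\frac{4\|\mathbf E-\mathbf E\mathbf V_S\mathbf V_S^{\mathsf T}\|^2}{\sigma_1^2(\mathbf M)},\end{aligned}\tag{5}$$

*where* $\gamma=\dfrac{\sigma_{l+1}^2(\mathbf M)}{\sigma_l^2(\mathbf V_1^{\mathsf T}\mathbf\Psi\mathbf R)\,\sigma_1^2(\mathbf M)}$.

The proof is in Section V, and its three lemmas are proved in Appendices A–C.

### B. Discussion

**Comparison with [1].** Inequality (5) is the bound of [1, Theorem 1], with the two corrections explained below. The failure probability allowed there is $\max\{e^{-c_1\epsilon^2p},c_2l^{-3}\}$, which ours meets with $c_2=1+C^{-3}$. We need neither the hypothesis $d\ge c_3\mu l\ln l$ nor any relation between $p$ and $\epsilon$.

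**Interpreting the printed statement.** The statement in [1] differs from (5) in two subscripts. In both places, (5) has the quantity that the proof in [1] derives.

1. It prints $\sigma_2^2(\mathbf E)$ for $\|\mathbf E\|^2$, although its equations (26) and (37) produce the spectral norm. The printed version is false, even for $\mathbf R=\mathbf I$.
2. It prints $\sigma_1(\mathbf V_1^{\mathsf T}\mathbf\Psi\mathbf R)$ in $\gamma$. Its Lemma 2 produces $\|(\mathbf V_1^{\mathsf T}\mathbf\Psi\mathbf R)^\dagger\|$, which equals $1/\sigma_l$ under the full row rank used in its equation (22). The printed version is false for Gaussian sketches.

Appendix D gives both counterexamples. It also shows that the printed $\gamma$ follows from (4) if (1) is required literally for all $\epsilon$, which excludes Gaussian sketches. That appendix is not used in the proof of Theorem 1.

## V. Proof and Key Lemmas

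We may assume $l\ge2$, since the probability bound is otherwise vacuous. We need only consider outcomes with $\sigma_l(\mathbf V_1^{\mathsf T}\mathbf\Psi\mathbf R)>0$, since the error bounds are otherwise infinite. Define

$$\mathbf M_1=\mathbf M\mathbf\Psi\mathbf R(\mathbf V_1^{\mathsf T}\mathbf\Psi\mathbf R)^\dagger\mathbf V_1^{\mathsf T},\qquad\mathbf M_S=\mathbf M\mathbf\Psi(\mathbf V_S^{\mathsf T}\mathbf\Psi)^\dagger\mathbf V_S^{\mathsf T}.$$

The columns of $\mathbf M_1$ lie in the range of $\tilde{\mathbf A}$, so $(\mathbf I-\mathbf P)\mathbf M_1=\mathbf 0$. By (3), $\hat{\mathbf M}=\mathbf P\mathbf M_S$. Hence

$$\mathbf M-\hat{\mathbf M}=(\mathbf I-\mathbf P)(\mathbf M-\mathbf M_1)+\mathbf P(\mathbf M-\mathbf M_S).$$

The two summands have orthogonal ranges, so

$$\|\mathbf M-\hat{\mathbf M}\|^2\le\|\mathbf M-\mathbf M_1\|^2+\|\mathbf M-\mathbf M_S\|^2.\tag{6}$$

The first lemma bounds both terms. The other two bound the random quantities that result.

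**Lemma 1.** *Let $\mathbf V\in\mathbb R^{m\times l}$ have orthonormal columns, and let $\mathbf\Omega$ be any matrix for which $\mathbf V^{\mathsf T}\mathbf\Omega$ has rank $l$. Then*

$$\|\mathbf M-\mathbf M\mathbf\Omega(\mathbf V^{\mathsf T}\mathbf\Omega)^\dagger\mathbf V^{\mathsf T}\|\le\frac{\|\mathbf\Omega\|}{\sigma_l(\mathbf V^{\mathsf T}\mathbf\Omega)}\,\|\mathbf M(\mathbf I-\mathbf V\mathbf V^{\mathsf T})\|.$$

**Lemma 2.** *If $d\ge32\mu_sl\ln l$, then $\sigma_l^2(\mathbf V_S^{\mathsf T}\mathbf\Psi)\ge d/(2m)$ with probability at least $1-l^{-3}$.*

**Lemma 3.** *Under (2), $\|\mathbf R\|^2\le3d$ with probability at least $1-(Cp)^{-3}$.*

Since $p\ge l$, the events in Lemmas 2 and 3 hold together with the probability claimed in Theorem 1. On their intersection, apply Lemma 1 to (6), with $(\mathbf V,\mathbf\Omega)=(\mathbf V_1,\mathbf\Psi\mathbf R)$ and with $(\mathbf V,\mathbf\Omega)=(\mathbf V_S,\mathbf\Psi)$. This gives (4), because $\|\mathbf\Psi\|=1$ and

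$$\|\mathbf M(\mathbf I-\mathbf V_1\mathbf V_1^{\mathsf T})\|=\sigma_{l+1}(\mathbf M),\qquad\mathbf M(\mathbf I-\mathbf V_S\mathbf V_S^{\mathsf T})=\mathbf E(\mathbf I-\mathbf V_S\mathbf V_S^{\mathsf T}).$$

Finally, $m\ge d\ge4l$ gives $3d\le4(m-l)$, and $\|\mathbf E(\mathbf I-\mathbf V_S\mathbf V_S^{\mathsf T})\|\le\|\mathbf E\|$. After division by $\|\mathbf M\|^2$, the two terms of (4) are therefore at most the second and third terms of (5). This proves Theorem 1. ∎

## VI. Conclusions

The error bound for fSCMA follows from one orthogonal split, one projection inequality used twice, and two short tail estimates. The argument also shows that only the side information needs to be incoherent, and that the row-space error depends only on the part of $\mathbf E$ outside the row-space of $\mathbf S$.

## Appendix A: Proof of Lemma 1

Put $\mathbf Y=\mathbf\Omega(\mathbf V^{\mathsf T}\mathbf\Omega)^\dagger$, and extend $\mathbf V$ to an orthogonal matrix $[\mathbf V,\mathbf V_\perp]$. Since $\mathbf V^{\mathsf T}\mathbf Y=\mathbf I$, we have $\mathbf Y=\mathbf V+\mathbf V_\perp\mathbf F$ for some $\mathbf F$. Thus

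$$\mathbf M-\mathbf M\mathbf Y\mathbf V^{\mathsf T}=\mathbf M\mathbf V_\perp(\mathbf V_\perp^{\mathsf T}-\mathbf F\mathbf V^{\mathsf T}),$$

and

$$\|\mathbf V_\perp^{\mathsf T}-\mathbf F\mathbf V^{\mathsf T}\|^2=\|\mathbf I+\mathbf F\mathbf F^{\mathsf T}\|=\|\mathbf I+\mathbf F^{\mathsf T}\mathbf F\|=\|\mathbf Y\|^2.$$

The lemma follows from $\|\mathbf M\mathbf V_\perp\|=\|\mathbf M(\mathbf I-\mathbf V\mathbf V^{\mathsf T})\|$ and $\|\mathbf Y\|\le\|\mathbf\Omega\|/\sigma_l(\mathbf V^{\mathsf T}\mathbf\Omega)$. ∎

## Appendix B: Proof of Lemma 2

We first show that, for symmetric $\mathbf X$ and $\|\mathbf a\|\le1$,

$$\operatorname{tr}e^{-\mathbf X-\mathbf a\mathbf a^{\mathsf T}}\le\operatorname{tr}e^{-\mathbf X}-(1-e^{-1})\,\mathbf a^{\mathsf T}e^{-\mathbf X}\mathbf a.\tag{7}$$

Let $\mathbf X_t=\mathbf X+t\mathbf a\mathbf a^{\mathsf T}$ and $h(t)=-\frac{\mathrm d}{\mathrm dt}\operatorname{tr}e^{-\mathbf X_t}=\mathbf a^{\mathsf T}e^{-\mathbf X_t}\mathbf a$. Then

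$$-h'(t)\overset{(a)}{=}\int_0^1(\mathbf a^{\mathsf T}e^{-s\mathbf X_t}\mathbf a)(\mathbf a^{\mathsf T}e^{-(1-s)\mathbf X_t}\mathbf a)\,\mathrm ds\overset{(b)}{\le}h(t).$$

Here (a) is the formula for the derivative of a matrix exponential. For (b), Hölder's inequality in an eigenbasis of $\mathbf X_t$ gives $\mathbf a^{\mathsf T}e^{-s\mathbf X_t}\mathbf a\le\|\mathbf a\|^{2(1-s)}h(t)^s\le h(t)^s$ for $0\le s\le1$. Hence $h(t)\ge e^{-t}h(0)$, and integration over $[0,1]$ gives (7).

Now put $L=\mu_sl$, and let $\mathbf a_1,\dots,\mathbf a_m$ be the columns of $\sqrt{m/L}\,\mathbf V_S^{\mathsf T}$. Then $\|\mathbf a_i\|\le1$ and $\frac1m\sum_i\mathbf a_i\mathbf a_i^{\mathsf T}=\mathbf I/L$. Draw $i_1,\dots,i_d$ independently and uniformly from $[m]$, and set $\mathbf H=\sum_j\mathbf a_{i_j}\mathbf a_{i_j}^{\mathsf T}$. Averaging (7) over one draw at a time gives

$$\mathbb E\operatorname{tr}e^{-\mathbf H}\le l\left(1-\frac{1-e^{-1}}{L}\right)^d\le l\,e^{-(1-e^{-1})d/L}.$$

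Complete $\{i_1,\dots,i_d\}$ to a $d$-element set $\mathcal C$ by adding unused indices uniformly at random. By symmetry, $\mathcal C$ is uniform, and given $\mathcal C$ each $i_j$ is uniform on $\mathcal C$. Therefore

$$\mathbf G:=\mathbb E[\mathbf H\mid\mathcal C]=\sum_{i\in\mathcal C}\mathbf a_i\mathbf a_i^{\mathsf T}=\frac mL\mathbf V_S^{\mathsf T}\mathbf\Psi\mathbf\Psi^{\mathsf T}\mathbf V_S.$$

Since $\lambda_{\min}$ is concave, $e^{-\lambda_{\min}}$ is convex. Jensen's inequality gives $\mathbb E\,e^{-\lambda_{\min}(\mathbf G)}\le\mathbb E\,e^{-\lambda_{\min}(\mathbf H)}\le\mathbb E\operatorname{tr}e^{-\mathbf H}$. By Markov's inequality,

$$\mathbb P\left[\lambda_{\min}(\mathbf G)<\frac{d}{2L}\right]\le l\,e^{-(1/2-1/e)d/L}\le l\,e^{-d/(8L)}\le l^{-3}.$$

The event on the left is exactly $\sigma_l^2(\mathbf V_S^{\mathsf T}\mathbf\Psi)<d/(2m)$. ∎

## Appendix C: Proof of Lemma 3

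We have $\|\mathbf R\|^2\le\sum_{i=1}^d\|\mathbf r_i\|^2$. Thus $\|\mathbf R\|^2>3d$ forces $\sum_i(\|\mathbf r_i\|^2-2)_+>d$. By Markov's inequality and (2), this has probability at most

$$\max_i\mathbb E(\|\mathbf r_i\|^2-2)_+\le\int_1^\infty e^{-Cpt}\,\mathrm dt=\frac{e^{-Cp}}{Cp}\le(Cp)^{-3},$$

where the last step uses $e^x\ge x^2$ for $x>0$. ∎

## Appendix D: The two printed subscripts

In both counterexamples, $l\to\infty$ and $d=l\lceil c\ln l\rceil$, where $c\ge5$ is an arbitrarily large constant. Take $\epsilon^2=3\ln l/(c_1p)$. The failure probability allowed in [1] is then $\delta=\Theta(l^{-3})$, and $p=\Theta(\log(1/\delta)/\epsilon^2)$.

Let $n=m$, and split $[m]$ into $l$ equal consecutive blocks. Let the columns of $\mathbf V_S$ be the normalized block indicators, and set $\mathbf S=\mathbf V_S^{\mathsf T}$ and $\mathbf Q=\mathbf V_S$. Then $\mu_s=1$. All bounds below are multiplied through by $\|\mathbf M\|^2$.

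**1) The norm $\|\mathbf E\|$ cannot be replaced by $\sigma_2(\mathbf E)$.** Take $m=8ld^2$, $p=d$ and $\mathbf R=\mathbf I$, which satisfies (1). Let $\mathbf v$ be the first column of $\mathbf V_S$, and put

$$\mathbf w=(\mathbf e_1-\mathbf e_2)/\sqrt2,\qquad\tau=\sqrt{l/m},\qquad\mathbf E=\tau\mathbf v\mathbf w^{\mathsf T}.$$

Then $\sigma_{l+1}(\mathbf M)=\sigma_2(\mathbf E)=0$. The matrix $\mathbf V_1$ is $\mathbf V_S$ with $\mathbf v$ replaced by $(\mathbf v+\tau\mathbf w)/\sqrt{1+\tau^2}$, so $\mu<3$.

Consider the event that $\mathcal C$ meets every block, contains $1$, and omits $2$. Its probability is at least

$$\frac d{2m}-le^{-d/l}\ge\frac1{16ld}-l^{-4}\gg l^{-3}.$$

On this event, $\mathbf V_S^{\mathsf T}\mathbf\Psi$ and $\mathbf V_1^{\mathsf T}\mathbf\Psi$ have rank $l$. If $N\le d$ samples fall in the first block, direct calculation gives

$$\mathbf M-\hat{\mathbf M}=\tau\mathbf v\left(\mathbf w-\frac{2d}{N}\mathbf v\right)^{\mathsf T},\qquad\|\mathbf M-\hat{\mathbf M}\|^2\ge5\tau^2.$$

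The bound with $\sigma_2(\mathbf E)$ equals $4\tau^2$ for either version of $\gamma$, so it fails.

To meet the convention $\operatorname{rank}\mathbf M\ge d$ of [1], add $\eta\mathbf I$ to both $\mathbf M$ and $\mathbf E$. Here $\hat{\mathbf M}=\mathbf M_S$ is linear in $\mathbf M$, and there are finitely many samples. By continuity, the violation and the inequality $\mu<3$ persist for small $\eta>0$.

**2) For Gaussian sketches, $\sigma_l$ cannot be replaced by $\sigma_1$ in $\gamma$.** Take $m=d$, $p=l$, $\eta=l^{-2}$ and $\mathbf E=\eta(\mathbf I-\mathbf V_S\mathbf V_S^{\mathsf T})$. Then $\mathbf\Psi=\mathbf I$, $\mathbf V_1=\mathbf V_S$ and $\mu=1$. Let $\mathbf R$ have independent $\mathcal N(0,1/l)$ entries, and let $[\mathbf V_S,\mathbf V_\perp]$ be orthogonal. The matrices $\mathbf G_1=\sqrt l\,\mathbf V_S^{\mathsf T}\mathbf R$ and $\mathbf G_2=\sqrt l\,\mathbf V_\perp^{\mathsf T}\mathbf R$ are independent and standard Gaussian.

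With probability tending to one, the first row of $\mathbf G_1$ has norm at least $1$ and $\sigma_l(\mathbf G_2)\ge2$. The latter follows from $\mathbb P[\sigma_l(\mathbf G_2)<\sqrt{m-l}-\sqrt l-s]\le2e^{-s^2/2}$ [14, Corollary 5.35]. The distance from the last row of $\mathbf G_1$ to the span of its other rows is distributed as $|\mathcal N(0,1)|$, independently of those rows and of $\mathbf G_2$. Thus, for large $l$, with probability at least $\eta/4\gg l^{-3}$,

$$\sigma_l(\mathbf G_1)\le\eta,\qquad\sigma_1(\mathbf G_1)\ge1,\qquad\sigma_l(\mathbf G_2)\ge2.$$

On this event, choose a unit vector $\mathbf z$ with $\|\mathbf z^{\mathsf T}\mathbf G_1\|\le\eta$, and put $\mathbf u=\mathbf V_S\mathbf z$. Every vector in the range of $\tilde{\mathbf A}$ has the form $\mathbf y=\mathbf V_S\mathbf G_1\mathbf x+\eta\mathbf V_\perp\mathbf G_2\mathbf x$. It satisfies $|\mathbf u^{\mathsf T}\mathbf y|\le\eta\|\mathbf x\|\le\|\mathbf y\|/2$. Hence $\|\mathbf P\mathbf u\|\le1/2$, and

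$$\|(\mathbf M-\hat{\mathbf M})\mathbf u\|^2=\|\mathbf u-\mathbf P\mathbf u\|^2\ge3/4.$$

The bound with the printed $\gamma$ is $O(\eta^2ml)=O(l^{-2}\ln l)$, so it fails.

**3) The printed $\gamma$ is valid if (1) holds for all $\epsilon$.** Assume (1) with a fixed $C$ and, as in [1], incoherence of both matrices: $d\ge768\max\{\mu,\mu_s\}\,l\ln l$. We show that, outside an event of probability $O_C(l^{-3})$,

$$\sigma_1^2(\mathbf V_1^{\mathsf T}\mathbf\Psi\mathbf R)\le2\sigma_l^2(\mathbf V_1^{\mathsf T}\mathbf\Psi\mathbf R).\tag{8}$$

Since $3d\le4(m-l)$, (4) then gives (5) with the printed $\gamma$. We may take $l$ large in terms of $C$.

The unit sphere of a fixed $j$-dimensional subspace has a $1/4$-net of at most $9^j$ points. The norm of a quadratic form is at most twice its largest absolute value on that net [14, Lemmas 5.2 and 5.4]. By (1), for each $t>0$,

$$\big|\|\mathbf x\mathbf R\|^2-1\big|\le2t\ \text{ on the whole sphere, except with probability }9^je^{-Ct^2p}.\tag{9}$$

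First take $j=d$ and $t=2\sqrt{d/(Cp)}$, so that $\|\mathbf R\|^2\le1+2t$ with probability above $1/2$. By (1) and Markov's inequality, at least half the rows of $\mathbf R$ have squared norm at least $1/2$, with probability at least $1-2e^{-Cp/4}>1/2$. On an outcome in both events,

$$d/4\le\|\mathbf R\|_F^2\le p\|\mathbf R\|^2\le p+4\sqrt{dp/C}.$$

Thus (1) forces $p\ge d/\max\{8,1024/C\}$.

Next apply (9), conditionally on $\mathcal C$, to the row-space of $\mathbf V_1^{\mathsf T}\mathbf\Psi$ with $t=1/16$. By the lower bound on $p$, the failure probability is at most $9^le^{-Cp/256}=O_C(l^{-3})$.

Finally, for $0<\rho<1$, the matrix Chernoff inequality [4, Theorem 2.2] places all eigenvalues of $\mathbf V_1^{\mathsf T}\mathbf\Psi\mathbf\Psi^{\mathsf T}\mathbf V_1$ in $[(1-\rho)d/m,(1+\rho)d/m]$, except with probability $2le^{-\rho^2d/(3\mu l)}$. For $\rho=1/8$ this probability is at most $2l^{-3}$. The two estimates bound the ratio $\sigma_1^2/\sigma_l^2$ in (8) by $(9/7)^2<2$. ∎

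## References

[1] J. Chae, S. Bac, U. Saleem, S. Mallikarjun Sharada, and U. Mitra, "Sketched column-based matrix approximation," manuscript.

[2] M. Xu, R. Jin, and Z.-H. Zhou, "CUR algorithm for partially observed matrices," in *Proc. International Conference on Machine Learning*, 2015, pp. 1412–1421.

[3] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, no. 2, pp. 217–288, 2011.

[4] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Advances in Adaptive Data Analysis*, vol. 3, pp. 115–126, 2011.

[5] C. Boutsidis, P. Drineas, and M. Magdon-Ismail, "Near-optimal column-based matrix reconstruction," arXiv:1103.0995.

[6] S. Chaturantabut and D. C. Sorensen, "Nonlinear model reduction via discrete empirical interpolation," *SIAM Journal on Scientific Computing*, vol. 32, no. 5, pp. 2737–2764, 2010.

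[7] D. C. Sorensen and M. Embree, "A DEIM induced CUR factorization," *SIAM Journal on Scientific Computing*, vol. 38, no. 3, pp. A1454–A1482, 2016.

[8] T. Park and Y. Nakatsukasa, "Accuracy and stability of CUR decompositions with oversampling," arXiv:2405.06375.

[9] J. Chiu and L. Demanet, "Sublinear randomized algorithms for skeleton decompositions," arXiv:1110.4193.

[10] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Transactions on Information Theory*, vol. 48, no. 3, pp. 569–579, 2002.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[12] D. Gross and V. Nesme, "Note on sampling without replacing from a finite collection of matrices," arXiv:1001.2738.

[13] Y. Nesterov, "Smoothing technique and its applications in semidefinite optimization," *Mathematical Programming*, vol. 110, pp. 245–259, 2007.

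[14] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.
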